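# Uniformly Expedient Automata Learn All Strict Saddle Points of Three Person Zero-Sum Games Exactly When Their Mean Motion Is Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which reinforcement schemes enable variable-structure stochastic automata to learn the saddle point of a three person zero-sum game. Saddle points are pure and strict. Schemes are smooth and uniformly expedient, that is, they raise the expected payoff at least a fixed fraction as fast as linear reward-inaction. Three such schemes are shown to be ε-optimal in every game of this kind, from every interior initial vector, if and only if the mean motion of each is mirror descent. If one scheme violates this condition, there are a game and an initial vector for which the other two players abandon their optimal strategies forever, with probability tending to one as the learning parameter tends to zero. For two players the condition is not necessary.

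## 1. Introduction

A central question about learning automata is whether a scheme designed for a stationary environment remains good when the environment contains other automata. For a stationary environment the standard design principle is absolute expediency [3–5]. For games, Lakshmivarahan and Narendra [2] proved that the linear reward-inaction scheme $L_{R-I}$ learns pure saddle points of two person zero-sum games. Okamura, Kanaoka, Okada and Tomita [1] defined a saddle point for three players and argued that $L_{R-I}$ reaches it with positive probability. These results leave open which schemes share this ability.

This paper answers the question for smooth, uniformly expedient schemes and strict pure saddle points. Three such schemes are ε-optimal in all these games exactly when each has the mean motion of mirror descent, also called follow-the-regularized-leader (Theorem 3). The third player is essential (Theorem 4). For example, add to $L_{R-I}$ a smooth penalty term of the classical absolutely expedient form, not identically zero for some number $r\ge3$ of outputs. The resulting scheme learns every strict saddle point of a two person game, but is not ε-optimal in some three person game.

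The sufficiency of the condition rests on a known argument. The Lyapunov function is the Bregman divergence, as in Mertikopoulos and Sandholm [6] and Mertikopoulos and Zhou [7]. For $L_{R-I}$ it is a multiple of the logarithm of the product used in [1].

The new results are necessity and the separation of two players from three. The closest earlier converses known to us are the following. Cheung and Piliouras [8] characterize lossless dynamics driven by cumulative payoffs. Mabrok and Shamma [9] destabilize non-passive dynamics by payoff mechanisms having their own internal state. Soleymani, Farina and Jaillet [10] show that an adversary can turn a nonzero circulation along a loop into linear regret. We also exploit a circulation, but no adversary is available. The loop must be produced by a fixed payoff matrix with a strict saddle point, and by two opponents whose schemes we cannot choose. It must also survive the randomness of the responses. We borrow sinusoidal steering from control theory [11], and the idea of programming a dynamical system into learning players from Andrade, Frongillo and Piliouras [12].

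Sections 2 and 3 describe the schemes and the game. The theorems are proved in Section 4 and applied to particular schemes in Section 5.

## 2. Formulation of Reinforcement Schemes

Let $\Delta_r$ be the probability simplex, $e_i$ its vertices, $\mathbf 1=(1,\dots,1)$, and $\mathbb R^r_0$ the space of vectors with zero sum. "Smooth" means $C^\infty$, up to the boundary when the domain is closed. The letter $C$ denotes constants independent of the learning parameter $\beta$.

At instant $t$ an automaton draws an output $i$ from $p(t)\in\Delta_r$ and receives an input $x$, where $x=0$ is a reward and $x=1$ a penalty. A *scheme* $T$ specifies, for every $r\ge2$, smooth maps $g(\cdot,i,x):\Delta_r\to\mathbb R_0^r$ and the rule

$$p(t+1)=p(t)+\beta\,g(p(t),i,x).\tag{1}$$

For each $r$, this rule must map $\Delta_r$ into itself for all small $\beta>0$.

An output with payoff $u_i\in[-1,1]$ is rewarded with probability $(1+u_i)/2$. The expected increment of $p$ is then $\beta F(p,u)$, where

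$$F(p,u)=\sum_i p_i\Big\{\frac{1+u_i}{2}g(p,i,0)+\frac{1-u_i}{2}g(p,i,1)\Big\}.$$

Put $R(p)=\operatorname{diag}(p)-pp^{\mathsf T}$. For $L_{R-I}$ we have $g(p,i,0)=e_i-p$ and $g(p,i,1)=0$, so $F=\frac12R(p)u$.

**(Definition 1)** Uniform expediency

A scheme is *uniformly expedient* if there is $c>0$, independent of $r$, such that

$$u\cdot F(p,u)\ge c\,u\cdot R(p)u\qquad(p\in\Delta_r,\ u\in[-1,1]^r).\tag{2}$$

Absolute expediency asks that the left side be positive for interior $p$ and nonconstant $u$. Condition (2) is its uniform version. Part (a) of the next lemma is the unbiasedness property of [5].

**(Lemma 1)** A uniformly expedient scheme has the following properties.

(a) $F(p,u)=G(p)u$, where $G(p)e_i=\frac12p_i\{g(p,i,0)-g(p,i,1)\}$ and $G(p)\mathbf 1=0$.

(b) For $j\ne i$, $g_j(p,i,x)$ is $p_j$ times a smooth function. Hence $G_{ji}=p_j\Gamma_{ji}$ with $\Gamma$ smooth, and

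$$\sum_i\Gamma_{ji}=0,\qquad|\Gamma_{ji}|\le Cp_i\ \ (i\ne j),\qquad\Gamma_{jj}\ge c(1-p_j).\tag{3}$$

(c) For interior $p$, $G(p)$ is an isomorphism from $\mathbb R^r/\mathbb R\mathbf 1$ onto $\mathbb R^r_0$.

*proof.* Put $u=b\mathbf 1+\epsilon v$ in (2), with $|b|<1$, divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives $v\cdot F(p,b\mathbf 1)\ge0$ for all $v$, so $F(p,b\mathbf 1)=0$. Therefore $\sum_ip_ig(p,i,x)=0$ for both $x$, and (a) follows.

On the face $p_j=0$ every $g_j(p,i,x)$ is nonnegative. By the last identity it vanishes where $p_i>0$, and hence on the whole face if $i\ne j$. It is thus smoothly divisible by $p_j$. The first two relations in (3) follow from (a), and the third from (2) with $u=e_j$. Finally (c) follows from (2). Q.E.D.

**(Definition 2)** Mirror scheme

A uniformly expedient scheme is a *mirror scheme* if, for every $r$, there is a smooth convex function $h$ on the interior of $\Delta_r$ such that

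$$D^2h(p)[z,G(p)u]=z\cdot u\qquad(z\in\mathbb R_0^r,\ u\in\mathbb R^r).$$

Equivalently, along $\dot p=G(p)u(\tau)$ the gradient of $h$ accumulates the payoffs. This is continuous-time mirror descent. For $L_{R-I}$, $h=2\sum p_i\log p_i$.

For each output $a$, define a differential form on the interior of $\Delta_r$ by

$$\omega_a(p)[z]=(e_a-p)\cdot G(p)^{-1}z.$$

Along $\dot p=G(p)u$ it measures the regret for not using $a$:

$$\omega_a[\dot p]=u_a-p\cdot u.\tag{4}$$

**(Lemma 2)** A uniformly expedient scheme is a mirror scheme if and only if all the $\omega_a$ are closed. In that case $\omega_a=-dV_a$ with $V_a$ bounded below.

*proof.* If the forms are closed, write $\omega_a=-dV_a$ and put $h=-\sum p_aV_a$. Since $\sum p_a\omega_a=0$, we get $Dh[z]=-\sum z_aV_a$ and $D^2h[z,z']=z\cdot G^{-1}z'$. This is positive definite by (2).

Conversely, given $h$, put $V_a=-h(p)-Dh(p)[e_a-p]$. Then $dV_a=-\omega_a$, and convexity gives $V_a\ge-\sup h$. For $z=Gu$, the Cauchy–Schwarz inequality and (2) give

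$$(z\cdot u)^2\le(u\cdot Ru)\sum z_i^2/p_i\le c^{-1}(z\cdot u)\sum z_i^2/p_i .$$

Since $z\cdot u=D^2h[z,z]$, the function $c^{-1}\sum p_i\log p_i-h$ is convex. It is therefore bounded below, and $\sup h<\infty$. Q.E.D.

## 3. Zero-Sum Games of Automata

Players $A_1,\dots,A_N$, $N\ge2$, use uniformly expedient schemes $T^1,\dots,T^N$ with a common parameter $\beta$. Fixed ratios between their parameters can be absorbed into the schemes. The players draw their outputs $i=(i_1,\dots,i_N)$ independently, and $A_l$ is rewarded with probability $(1+M^l(i))/2$. Here $|M^l|\le1$ and $\sum_lM^l=0$. Each player observes only its own output and input.

Write $P=(p^1,\dots,p^N)$, extend $M^l$ to $P$ by expectation, and let $u^l(P)$ be the vector of expected payoffs of the outputs of $A_l$.

**(Definition 3)** Strict saddle point

A play $a=(a_1,\dots,a_N)$ is a *strict saddle point* if

$$M^l(a_l,i_{-l})>M^l(a)\quad\text{for every } l\text{ and every } i_{-l}\ne a_{-l}.\tag{5}$$

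The corresponding value of $P$ is denoted by $S$.

For $N=3$ this is the saddle point of [1] with all the minima attained uniquely. It is a strict Nash equilibrium, because a unilateral deviation benefits every other player.

**(Definition 4)** ε-optimality

The schemes are *ε-optimal* in a game with strict saddle point $S$ if, for every interior $P(0)$, $\Pr\{P(t)\to S\}$ tends to 1 as $\beta\to0$.

The *mean equation* of the game is

$$\dot p^l=G^l(p^l)\,u^l(P),\qquad1\le l\le N.\tag{6}$$

Its time variable is $\tau$ and its flow is $\varphi_\tau$. By Lemma 1(b), the flow preserves the relative interior of every face. The following estimate is standard (compare [13]).

**(Lemma 3)** Fix $\tau_1>0$. For all $t$ and $y>0$, conditionally on the past at $t$,

$$\Pr\Big\{\max_{0\le k\le\tau_1/\beta}|P(t+k)-\varphi_{k\beta}(P(t))|>y\Big\}\le Ce^{-y^2/(C\beta)}.$$

*proof.* The process is Euler's method for (6), perturbed by a martingale with at most $\tau_1/\beta$ increments of size $O(\beta)$. Apply the maximal Azuma inequality and then Gronwall's inequality. Q.E.D.

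## 4. Collective Behavior of Automata

### MIRROR SCHEMES

**(Lemma 4)** A strict saddle point $S$ is asymptotically stable for (6). If all interior solutions of (6) converge to $S$, then

$$\Pr\{P(t)\to S\}\ge1-Ce^{-1/(C\beta)},\tag{7}$$

uniformly for $P(0)$ in any compact subset of the interior.

*proof.* Put $Z=\sum_l(1-p^l_{a_l})$. For $j\ne a_l$, (3) gives

$$\dot p^l_j=p^l_j\{\Gamma^l_{jj}(u^l_j-u^l_{a_l})+O(Z)\}.$$

Hence there are $c_1,z_0>0$ with $\dot Z\le-c_1Z$ whenever $Z\le z_0$. This proves stability.

In the same region, the one-step increment $\Delta Z$ satisfies $\mathbb E\Delta Z\le-c_1\beta Z$ and $|\Delta Z|\le C\beta$. It is $O(\beta Z)$ if the play is $a$, by Lemma 1(b), and any other play occurs with total probability at most $Z$. Thus $\mathbb E(\Delta Z)^2\le C\beta^2Z$. For a small fixed $\theta>0$, it follows that $e^{\theta Z/\beta}$ is a supermartingale until $Z$ exceeds $z_0$.

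Starting from $Z\le z_0/2$, that exit therefore has probability at most $e^{-\theta z_0/(2\beta)}$. Without an exit $Z\to0$ almost surely, since the expectation of $Z$ before exit decreases geometrically. Finally, all solutions from a given compact interior set lie in $\{Z<z_0/4\}$ at some common time. Lemma 3 completes the proof. Q.E.D.

**(Theorem 1)** If all players use mirror schemes, then (7) holds in every $N$ person zero-sum game with a strict saddle point.

*proof.* Let $V=\sum_lV^l_{a_l}(p^l)$. By (4), the zero-sum condition and (5),

$$\dot V=-\sum_l\{M^l(a_l,P_{-l})-M^l(a)\}\le-c_2Z$$

for some $c_2>0$. Since $V$ is bounded below, $Z$ is integrable along every interior solution. It is also Lipschitz in time, so $Z\to0$. Apply Lemma 4. Q.E.D.

### OTHER SCHEMES WITH THREE PLAYERS

Write $P=(p,q,s)$. If some $\omega_a$ is not closed, a small periodic payoff signal makes $A_1$ earn less than output $a$ would. We let $A_2$ and $A_3$ generate the signal and share the proceeds. They then earn more than their saddle strategies pay, so those strategies die out.

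The resulting cycle may be unstable, and random errors could destroy it before extinction is complete. We prevent this by spreading the instability over many auxiliary oscillators. Two lemmas prepare the construction.

**(Lemma 5)** For a uniformly expedient scheme and a given $r$, there are $\epsilon_0,C>0$ with the following property. Suppose that the conditional expected payoffs always lie in $[-\epsilon_0,\epsilon_0]$. Then, with conditional probability at least $1-Cp_j(t_0)/\beta$, output $j$ is never chosen from $t_0$ on and $p_j(t)\to0$.

*proof.* Subtracting the contribution of output $j$ from the expected increment gives

$$\mathbb E[p_j(t+1);\ j\text{ is not chosen}]\le p_j+\beta p_j\Big\{\sum_i\Gamma_{ji}u_i-g_j(p,j,1)-(1+u_j)\Gamma_{jj}\Big\}.$$

When $p_j=0$ and $u=0$, the expression in braces is at most $-c$. It is therefore at most $-c/2$ when $p_j\le y_0$ and all $|u_i|\le\epsilon_0$, for suitable $y_0,\epsilon_0\in(0,1)$.

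Call $t$ bad if $p_j(t)>y_0$ or $j$ is chosen at $t$. Let $W_t=p_j(t)$ if $[t_0,t)$ contains no bad instant, and $W_t=0$ otherwise. Then

$$\mathbb EW_t\le(1-c\beta/2)^{t-t_0}p_j(t_0).$$

The probability that $t$ is the first bad instant is at most $\mathbb EW_t/y_0$. Summing over $t$ gives the bound, and also shows that $W_t\to0$ almost surely. Q.E.D.

**(Lemma 6)** For every real $n\times n$ matrix $\Lambda$ and every $m\ge1$, there are real $n\times n$ matrices $E_k,E_k'$ such that each eigenvalue of the linear system

$$\dot\xi=\Lambda\xi+\sum_{k=1}^m\eta_k,\qquad\dot\eta_k=k\zeta_k+E_k\xi,\qquad\dot\zeta_k=-k\eta_k+E_k'\xi\tag{8}$$

is an eigenvalue of $\Lambda/(2m+1)$.

*proof.* Define $E_k,E_k'$ by the partial fraction expansion

$$\frac{\big(wI-\Lambda/(2m+1)\big)^{2m+1}}{\prod_{k=1}^m(w^2+k^2)}=wI-\Lambda-\sum_{k=1}^m\frac{wE_k+kE_k'}{w^2+k^2}.$$

The right side is the Schur complement obtained by eliminating the $\eta_k,\zeta_k$. The characteristic polynomial of (8) is therefore $\det(wI-\Lambda/(2m+1))^{2m+1}$. Q.E.D.

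Below, the saddle strategies of $A_2$ and $A_3$ are both denoted by $*$. By Lemma 1(b), equation (6) contains

$$\dot q_*=q_*\ell_2(P),\qquad\dot s_*=s_*\ell_3(P)$$

with $\ell_2,\ell_3$ smooth. Let $\Sigma$ be the face $q_*=s_*=0$.

**(Proposition 1)** Let $T^1,T^2,T^3$ be uniformly expedient, and suppose that $T^1$ is not a mirror scheme. Then there are a three person zero-sum game with a strict saddle point $(a,*,*)$, numbers $\kappa,\tau_0>0$, and a point $P^0$ in the relative interior of $\Sigma$, such that:

(i) $\varphi_{\tau_0}(P^0)=P^0$;

(ii) $\int_0^{\tau_0}\ell_l(\varphi_\tau(P^0))\,d\tau<-\kappa$ for $l=2,3$;

(iii) every eigenvalue of the derivative of $\varphi_{\tau_0}|_\Sigma$ at $P^0$ has modulus in $(e^{-\kappa/20},e^{\kappa/20})$.

Multiplying all payoffs by a small positive number preserves these properties and changes only $\tau_0$.

*proof.* The last statement holds because (6) is linear in the payoffs. We may therefore ignore the bound $|M^l|\le1$ during the construction.

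*Step 1. Coordinates for $A_1$.* By Lemma 2 there are $r$, $a$ and an interior $p^0\in\Delta_r$ with $d\omega_a(p^0)\ne0$. Put $n=r-1$, $G_0=G^1(p^0)$ and $U=\{u\in\mathbb R^r:u_a=0\}$. Choose a basis $v_1,\dots,v_n$ of $U$ with

$$d\omega_a(p^0)[G_0v_1,G_0v_2]=8.\tag{9}$$

Identify $U$ with $\mathbb R^n$ through this basis, and write $p=p^0+G_0\xi$. Under a payoff vector $u\in U$ the mean motion is $\dot\xi=X(\xi)u$, where $X$ is smooth and $X(0)=I$. With $X_j=Xv_j$, put

$$Y=\tfrac12\{(DX_2)X_1-(DX_1)X_2\},\qquad\Lambda=D_\xi\{Y(\xi)-X(\xi)Y(0)\}\big|_{\xi=0}.$$

Let $c$ satisfy (2) for both $T^2$ and $T^3$. Fix $m\ge1$ with

$$\|\Lambda\|/(2m+1)<c/20,\tag{10}$$

and take $E_k,E_k'$ from Lemma 6. We can fix $m$ before choosing the opponents' outputs because $c$ does not depend on their number.

*Step 2. Coordinates for $A_2$ and $A_3$.* Let $d=mn$. Give $A_2$ the output $*$ and $2d+2$ ordinary outputs. Let $q^0$ be uniform on the ordinary outputs, and let $W$ be the space of zero-sum vectors supported on them. Then $\dim W=2d+1$. The matrix $H=G^2(q^0)$ maps $W$ into itself, and $b\cdot Hb>0$ for nonzero $b\in W$.

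Choose $b_0,\dots,b_d\in W$ successively so that $b_i\cdot Hb_j=\delta_{ij}$. This is possible because each new vector, before normalization, is subject to at most $2d$ linear conditions. Adjoin a basis of $\{b\in W:b_i\cdot Hb=0\text{ for }i\le d\}$. Together these vectors form a basis of $W$. Let $B$ be the matrix having them as columns.

Let $\sigma>0$ be small and put $\rho=\sigma^3$. On $\Sigma$ write

$$q=q^0+\rho HB(\chi_1,\eta_1,\dots,\eta_m,\tilde\eta),\qquad\chi_1\in\mathbb R,\ \eta_k\in\mathbb R^n,\ \tilde\eta\in\mathbb R^d.$$

These coordinates have two properties.

- $\rho(\chi_1,\eta_1,\dots,\eta_m)=(q\cdot b_0,\dots,q\cdot b_d)$.
- Suppose that on $\Sigma$ the payoff of $A_2$ is $\rho\,q\cdot B\psi$ plus terms not involving $q$, where $\psi$ does not involve $q$. Then the coordinates have velocity $(HB)^{-1}G^2(q)B\psi=(I+O(\rho))\psi$.

The payoff of $*$ does not enter the second property, because its column of $G^2$ vanishes on $\Sigma$. Treat $A_3$ in the same way, with matrix $B'$ and coordinates $(\chi_2,\zeta_1,\dots,\zeta_m,\tilde\zeta)$. Put $\chi=\chi_1+\mathrm i\chi_2$ and $z=(\eta,\tilde\eta,\zeta,\tilde\zeta)$.

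*Step 3. The payoffs.* Introduce parameters $\theta=(\alpha,\mu,\nu,\nu')$, where $\alpha\in\mathbb R^n$, $\mu=\mu_1+\mathrm i\mu_2\in\mathbb C$ and $\nu,\nu'\in\mathbb R^{2d}$. Write $E\xi=(E_1\xi,\dots,E_m\xi,0)\in\mathbb R^{2d}$, and similarly $E'\xi$. Reading $\alpha+\sum\eta_k$ as an element of $U$, define

$$\begin{aligned}
J(p,q)&=p\cdot\Big\{\sigma\chi_1v_1+\sigma^2\Big(\alpha+\sum_k\eta_k\Big)\Big\},\\
J'(p,s)&=\sigma\chi_2\,p\cdot v_2,\\
Q(q,s)&=\rho^2\Big(-\chi_1\chi_2+\sigma^2\sum_kk\,\eta_k\cdot\zeta_k\Big),\\
K(p,q)&=\rho\,q\cdot B\big(\sigma\mu_1\xi_1,\ \sigma^2(E\xi+\nu)\big),\\
K'(p,s)&=\rho\,s\cdot B'\big(\sigma\mu_2\xi_1,\ \sigma^2(E'\xi+\nu')\big).
\end{aligned}$$

With a constant $\gamma$ to be chosen later, set on $\Sigma$

$$\begin{aligned}
M^1&=J+J'+\rho,\\
M^2&=Q+K-K'-J'+\gamma-\rho/2,\\
M^3&=-Q+K'-K-J-\gamma-\rho/2.
\end{aligned}\tag{11}$$

These functions sum to zero and are affine in each of $p,q,s$. They thus define the payoffs of all plays in which nobody uses $*$. Here the third player is used: each term coupling $A_1$ to one opponent is paid for by the other opponent, whose motion on $\Sigma$ it does not affect.

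At $(a,*,*)$ give everybody 0. In every other play containing a $*$, give $\rho$ to each player who uses its saddle strategy, and divide the loss equally among the rest. Since $J=J'=0$ at $p=e_a$, each saddle strategy earns exactly $\rho$ at every play other than $(a,*,*)$. Hence (5) holds.

By Step 2, the mean equation on $\Sigma$ is

$$\begin{aligned}
\dot\xi&=X(\xi)\Big\{\sigma(\chi_1v_1+\chi_2v_2)+\sigma^2\Big(\alpha+\sum_k\eta_k\Big)\Big\},\\
\dot\chi&=\mathrm i\chi+\sigma\mu\xi_1+O(\sigma^3),\\
\dot z&=\sigma^2\{L(\xi,z)+(\nu,\nu')\}+O(\sigma^3).
\end{aligned}\tag{12}$$

Here $L$ is linear. Its $\eta_k$ and $\zeta_k$ components are those of (8), and its $\tilde\eta,\tilde\zeta$ components vanish. Each remainder is $\sigma^3$ times a function smooth in all variables and parameters, including at $\sigma=0$. The system does not depend on $\gamma$.

*Step 4. Closing the orbit.* Let $\mathbf x=(\xi,\chi,z)$ and $\mathbf x_0=(0,1,0)$. The Appendix shows that the time $2\pi$ map of (12) is $\mathbf x+2\pi\sigma^2\Psi(\sigma,\mathbf x,\theta)$, with $\Psi$ smooth and

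$$\Psi(0,\mathbf x_0,\theta)=\big(Y(0)+\alpha,\ -\mathrm i\mu/2,\ (\nu,\nu')\big).\tag{13}$$

It also shows that, when $\mu=0$,

$$\Psi(0,\mathbf x,\theta)=\Big(|\chi|^2Y(\xi)+X(\xi)\Big(\alpha+\sum_k\eta_k\Big),\ 0,\ L(\xi,z)+(\nu,\nu')\Big).\tag{14}$$

By (13) and the implicit function theorem, there is a smooth $\theta(\sigma)$ with $\theta(0)=(-Y(0),0,0,0)$ and $\Psi(\sigma,\mathbf x_0,\theta(\sigma))=0$. Use these parameters, and let $P^0$ be the point with coordinates $\mathbf x_0$. Then (i) holds with $\tau_0=2\pi$.

The derivative of the period map on $\Sigma$ is $I+2\pi\sigma^2(\mathcal A+O(\sigma))$, where $\mathcal A$ is the derivative of (14) in $\mathbf x$ at $(\mathbf x_0,\theta(0))$. The rows of $\mathcal A$ belonging to $\chi,\tilde\eta,\tilde\zeta$ vanish, and the remaining diagonal block is the matrix of (8). By Lemma 6 and (10), the spectral radius of $\mathcal A$ is less than $c/20$. Thus (iii) holds for small $\sigma$ with

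$$\kappa=2\pi c\sigma^2.$$

*Step 5. The loss of $A_1$.* Along the closed orbit,

$$p(\tau)=p^0+\sigma\{G_0v_1\sin\tau+G_0v_2(1-\cos\tau)\}+O(\sigma^2)$$

in the $C^1$ norm. Stokes' theorem and (9) give $\oint\omega_a=8\pi\sigma^2+O(\sigma^3)$. By (4), $\omega_a[\dot p]=\rho-M^1$. The time average of $M^1$ is therefore $-4\sigma^2+O(\sigma^3)$.

Choose $\gamma$ so that $M^2$ and $M^3$ have equal averages. Both averages are then $2\sigma^2+O(\sigma^3)$. All terms in (11) are $O(\sigma)$ along the orbit.

On the orbit $u^2_*=\rho$, while $u_j^2-M^2=O(\rho)$ for every ordinary $j$. Also $q=q^0+O(\rho)$. Hence (3) gives

$$\ell_2=\sum_j\Gamma^2_{*j}(q)(u^2_j-M^2)=-\Gamma^2_{**}(q^0)\,M^2+O(\rho),\qquad\Gamma^2_{**}(q^0)\ge c.$$

The average of $\ell_2$ is at most $-2c\sigma^2+O(\sigma^3)$, and the same holds for $\ell_3$. This proves (ii) for small $\sigma$. Q.E.D.

**(Theorem 2)** Let $T^1,T^2,T^3$ be uniformly expedient, and suppose that $T^1$ is not a mirror scheme. There are a three person zero-sum game with a strict saddle point and an interior point $P^*$, both independent of $\beta$, with the following property. If $\beta$ is small and $|P(0)-P^*|\le\beta^{1/3}$, then with probability at least $1-C\beta$ the players $A_2$ and $A_3$ choose their saddle strategies only finitely often, and $q_*(t),s_*(t)\to0$.

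*proof.* Take the game of Proposition 1, scaled so that Lemma 5 applies to $A_2$ and $A_3$. Extend (6) smoothly beyond the boundary and put $\Phi=\varphi_{\tau_0}$.

On the state space, $q_*\circ\Phi=q_*\exp\int_0^{\tau_0}\ell_2\,d\tau$, and similarly for $s_*$. The eigenvalues of $D\Phi(P^0)$ are therefore those in (iii), together with two positive numbers less than $e^{-\kappa}$.

We use the strong stable manifold theorem [14]. Suppose that the derivative of a smooth local diffeomorphism $\Phi$ at a fixed point $P^0$ has no eigenvalue of modulus $\vartheta\in(0,1)$. Then there is a $C^1$ manifold through $P^0$, tangent to the spectral subspace of the eigenvalues of modulus less than $\vartheta$, on which $|\Phi^k(P)-P^0|\le C\vartheta^k|P-P^0|$.

Take $\vartheta=e^{-\kappa}$. The manifold is two-dimensional and transverse to $\Sigma$, so $(q_*,s_*)$ are local coordinates on it. In particular, it contains interior points arbitrarily close to $P^0$.

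By (iii), there are a norm and a closed ball $\mathcal B$ about $P^0$ on which $\Phi$ has Lipschitz constant at most $e^{\kappa/20}$. Shrink $\mathcal B$ so that the inequalities (ii) hold for all starting points in it. Choose an interior $P^*$ on the manifold whose iterates all lie in the concentric ball of half the radius.

Put

$$t_k=\lfloor k\tau_0/\beta\rfloor,\qquad k_1=\lceil2\kappa^{-1}\log(1/\beta)\rceil.$$

Let $\mathcal E$ be the event that, for every $k<k_1$, the process stays during $[t_k,t_{k+1}]$ within $\beta^{1/3}$ of the solution of (6) started at $P(t_k)$. Lemma 3 gives $\Pr(\mathcal E)\ge1-C\beta$.

On $\mathcal E$, the distances $y_k=\|P(t_k)-\Phi^k(P^*)\|$ satisfy $y_{k+1}\le e^{\kappa/20}y_k+C\beta^{1/3}$ as long as $P(t_k)\in\mathcal B$. For small $\beta$, induction gives

$$y_k\le C\beta^{1/3-1/10}\quad\text{and}\quad P(t_k)\in\mathcal B\qquad(k\le k_1).$$

The inequalities (ii) hold with a uniform margin on $\mathcal B$. Consequently, on $\mathcal E$ the sum of $\beta\ell_2(P(t))$ over each interval $[t_k,t_{k+1})$, $k<k_1$, is at most $-\kappa$.

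Now

$$q_*(t)\Big/\prod_{t'<t}\{1+\beta\ell_2(P(t'))\}$$

is a nonnegative martingale with mean at most 1. On $\mathcal E$, its denominator at $t_{k_1}$ is at most $e^{-\kappa k_1}\le\beta^2$. Hence

$$\mathbb E[q_*(t_{k_1});\mathcal E]\le\beta^2.$$

The same holds for $s_*$. Applying Lemma 5 at $t_{k_1}$ proves the theorem. Q.E.D.

**(Theorem 3)** Three uniformly expedient schemes are ε-optimal in every three person zero-sum game with a strict saddle point if and only if all three are mirror schemes. In particular, a uniformly expedient scheme used by all three players has this property if and only if it is a mirror scheme.

*proof.* Combine Theorems 1 and 2, renumbering the players if necessary. Q.E.D.

The distinction remains visible under random initialization. If $P(0)$ has a density bounded below near $P^*$, Theorem 2 bounds the failure probability below by a power of $\beta$. For mirror schemes it is exponentially small under every initial distribution with compact support in the interior.

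### TWO PLAYERS

**(Theorem 4)** Let two players use uniformly expedient schemes with $G^l(p)=\lambda_l(p)R(p)$. Suppose that, for every $r$, each $\lambda_l$ is continuous and positive on $\Delta_r$ and constant on its boundary. Then (7) holds in every two person zero-sum game with a strict saddle point.

*proof.* Let $(a,b)$ be the saddle point and put $A=M^1-M^1(a,b)$. For some $\delta>0$,

$$A_{aj}\ge\delta\quad(j\ne b),\qquad A_{ib}\le-\delta\quad(i\ne a).$$

Let $\lambda_l^0$ be the boundary value of $\lambda_l$. The mean equation is

$$\frac{d}{d\tau}\log p_i=\lambda_1(p)\,(e_i-p)\cdot Aq,\qquad\frac{d}{d\tau}\log q_j=-\lambda_2(q)\,p\cdot A(e_j-q).\tag{15}$$

By Lemma 4, it suffices to show that every interior solution comes arbitrarily close to $S$.

*Step 1. One player approaches the boundary.* Delete row $a$ and column $b$ of $A$, obtaining $A'$. By the minimax theorem, either some mixed row $y$ has $y^{\mathsf T}A'\le0$, or some mixed column $z$ has $A'z\ge0$.

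In the first case $(e_a-y)^{\mathsf T}A$ is strictly positive. As in Samuelson and Zhang [15], (15) then gives $(e_a-y)\cdot\log p\to\infty$, so $\min p_i\to0$. In the second case $\min q_j\to0$ in the same way. By symmetry we may assume the second case.

Then $\lambda_2(q)\to\lambda_2^0$. With $\bar p(\tau)=\tau^{-1}\int_0^\tau p$, integration of (15) gives

$$\log(q_j/q_k)=-\lambda_2^0\,\tau\,\bar p\cdot A(e_j-e_k)+o(\tau).\tag{16}$$

In particular, $\bar p\cdot Aq-\min_j\bar p\cdot Ae_j\to0$ (compare [16]).

*Step 2. $\limsup\bar p_a=1$.* Suppose instead that $1-\bar p_a\ge\epsilon>0$ for all large $\tau$. Then $\bar p\cdot Ae_b\le-\epsilon\delta$, and so eventually $\bar p\cdot Aq\le-3\epsilon\delta/4$.

On an interval $[\tau',(1+\eta)\tau']$ the vector $\bar p$ changes by $O(\eta)$. For a fixed small $\eta>0$ and all large $\tau'$, we therefore have

$$(e_a-\bar p(\tau'))\cdot Aq(\tau)\ge\epsilon\delta/2$$

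throughout the interval. By (15), $(e_a-\bar p(\tau'))\cdot\log p(\tau)$ increases there at a rate bounded below by a positive constant.

For $p$ in a compact subset $\mathcal K$ of the interior, this function is bounded independently of $\tau'$. Thus $p$ spends a bounded time in $\mathcal K$ during each such interval, and a time $O(\log\tau)$ during $[0,\tau]$. Since $\mathcal K$ is arbitrary, $\int_0^\tau|\lambda_1(p)-\lambda_1^0|=o(\tau)$. Equation (15) now yields

$$\frac{\log p_a}{\lambda_1^0}+\frac{\log q_b}{\lambda_2^0}=\int_0^\tau(e_a\cdot Aq-p\cdot Ae_b)+o(\tau)\ge\epsilon\delta\tau+o(\tau).$$

The left side is nonpositive, which is a contradiction.

*Step 3. The solution approaches $S$.* Choose $\tau_n\to\infty$ with $\bar p_a(\tau_n)\to1$. Column $b$ is the unique minimizer in row $a$. Hence, for a fixed small $\eta>0$, (16) shows that $q\to e_b$ uniformly on $I_n=[\tau_n,(1+\eta)\tau_n]$.

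Since $|d\log p_a/d\tau|\le C(1-p_a)$, we have $\log p_a(\tau_n)=o(\tau_n)$. For $i\ne a$, the function $\log(p_a/p_i)$ is thus at least $-o(\tau_n)$ at the start of $I_n$. For large $n$ its derivative on $I_n$ is at least $\frac12\delta\min\lambda_1$. Therefore $P((1+\eta)\tau_n)\to S$. Q.E.D.

## 5. Examples

**The classical absolutely expedient schemes.** The schemes of Lakshmivarahan and Thathachar [3] have the form

$$g(p,i,0)=f_0(p)(e_i-p),\qquad g(p,i,1)=-f_1(p)(e_i-p).$$

Let $f_0,f_1$ be smooth, with $f_1\ge0$ and with $f_0$ bounded below by a positive constant independent of $r$. The rule preserves the simplex for small $\beta$ exactly when $f_1$ vanishes on the boundary.

Here $G=\lambda R$ with $\lambda=(f_0+f_1)/2$, and $\omega_a=\lambda^{-1}d\log p_a$. All these forms are closed exactly when $d\lambda\wedge dp_a=0$ for every $a$. For $r\ge3$ this forces $d\lambda=0$. By Theorem 3, the scheme is ε-optimal in all three person zero-sum games with a strict saddle point if and only if $f_0+f_1$ is constant for each $r\ge3$. For these $r$ its mean motion is then that of $L_{R-I}$, up to speed.

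In particular, let $f_0=1$. By Theorem 4, every admissible penalty term is harmless with two players. With three players the penalty term must vanish identically for $r\ge3$. The choice $f_1=p_1p_2\cdots p_r$ is an explicit scheme separating the two cases.

**Other mirror schemes.** For each $r$, let $\psi$ be smooth and convex on $\mathbb R^r$, with $\partial_i^2\psi\le C_0$ on $\Delta_r$ for a constant $C_0$ independent of $r$. Put

$$g(p,i,0)=(I+R\,D^2\psi)^{-1}(e_i-p),\qquad g(p,i,1)=0.$$

The identity $g=e_i-p-R(D^2\psi)g$ for the reward step shows that $g\in\mathbb R_0^r$ and $g_j\ge-Cp_j$. The rule therefore preserves the simplex. Moreover,

$$2G=R^{1/2}(I+R^{1/2}D^2\psi\,R^{1/2})^{-1}R^{1/2}\ge R/(1+C_0),$$

because $\operatorname{tr}(R\,D^2\psi)\le C_0$. This is a mirror scheme with $h=2(\sum p_i\log p_i+\psi)$. The class in Theorem 3 thus contains an infinite-dimensional family of mean motions.

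**Softmax policy gradient.** Let $p_i\propto e^{w_i}$ with $\sum w_i=0$, and add $\beta(e_i-p)$ to $w$ when output $i$ is rewarded. The increments of $p$ are $O(\beta)$, with mean $\frac12\beta R^2u+O(\beta^2)$.

This rule lies outside Definition 1. However, the proof of Theorem 2 needs from $A_1$ only Lemma 3 and a smooth mean motion $G(p)u$ which satisfies Lemma 1(c) and has a non-closed $\omega_a$. The $O(\beta^2)$ term does not affect Lemma 3. For $r=3$ we have $\omega_1=2\,dw_1/p_1$, and

$$d\omega_1=\frac{2(p_2-p_3)}{p_1}\,dw_2\wedge dw_1\not\equiv0.$$

Hence, in a suitable game and from a suitable initial vector, one such player makes two $L_{R-I}$ opponents lose their saddle strategies.

## 6. Conclusions

Among smooth, uniformly expedient schemes, ε-optimality in all three person zero-sum games with a strict saddle point is equivalent to the condition $d\omega_a=0$, which says that the mean motion is mirror descent. The condition can be checked for each player separately and without reference to any game. When it holds, learning succeeds for any number of players, with an exponentially small failure probability. With two players it is not necessary.

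The following questions remain open.

1) The game and the initial vector in Theorem 2 depend on the schemes. Does the characterization persist if success is required only from the uniform initial vector, or from almost every one?

2) What is the exact class of successful schemes for two players?

3) What replaces Theorem 3 when absolute expediency is not uniform?

## Appendix

**Derivation of (13) and (14)**

Expand the solution of (12) with initial value $(\xi,\chi,z)$ in powers of $\sigma$, marking the coefficients by superscripts. At order zero, $\xi$ and $z$ are constant and $\chi^{(0)}=\chi e^{\mathrm i\tau}$. At order one, $z^{(1)}=0$ and

$$\xi^{(1)}(\tau)=\sum_{j=1}^2X_j(\xi)I_j(\tau),\qquad\chi^{(1)}(\tau)=\mu\xi_1\int_0^\tau e^{\mathrm i(\tau-\tau')}d\tau',\tag{A1}$$

where $I_j(\tau)=\int_0^\tau\chi_j^{(0)}$. Both expressions vanish at $\tau=2\pi$. By smooth dependence on parameters, the period map is $\mathbf x+2\pi\sigma^2\Psi$ with $\Psi$ smooth.

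If $\mu=0$ or $\mathbf x=\mathbf x_0$, then $\chi^{(1)}\equiv0$. In either case the equations of order two are

$$\begin{aligned}
\dot\xi^{(2)}&=\sum_{j,k=1}^2\dot I_jI_k\,(DX_j)X_k+X(\xi)\Big(\alpha+\sum_{k=1}^m\eta_k\Big),\\
\dot\chi^{(2)}&=\mathrm i\chi^{(2)}+\mu\,\xi_1^{(1)},\\
\dot z^{(2)}&=L(\xi,z)+(\nu,\nu').
\end{aligned}\tag{A2}$$

The curve $(I_1,I_2)$ is a positively oriented circle of radius $|\chi|$. Hence

$$\oint I_j\,dI_j=0,\qquad\oint I_1\,dI_2=-\oint I_2\,dI_1=\pi|\chi|^2.$$

The double sum in (A2) therefore integrates to $2\pi|\chi|^2Y(\xi)$. For $\mu=0$ this gives (14).

At $\mathbf x_0$ we have $X(0)=I$ and $\xi_1^{(1)}=\sin\tau$, so that

$$\chi^{(2)}(2\pi)=\mu\int_0^{2\pi}e^{-\mathrm i\tau}\sin\tau\,d\tau=-\mathrm i\pi\mu.$$

This gives (13).
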